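\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\TV}{TV}

\title{Wasserstein barycenters are tractable\\ under the manifold hypothesis}
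\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computing the $2$-Wasserstein barycenter of point clouds is NP-hard when the ambient dimension is part of the input. Altschuler and Boix-Adser\`a, who proved this, asked which properties of the data restore tractability, and pointed to low-dimensional manifolds. We show that if the point clouds lie on an unknown closed manifold whose dimension, volume and inverse reach are bounded by constants, then an \emph{exact} barycenter can be computed in deterministic polynomial time, in any ambient dimension. We also identify a parameter of the supports, the secant dimension $D$, that controls approximation. A randomized algorithm reaches additive error $\eps$ times the squared diameter in time $(2/\eps)^{O(D)}$ times a fixed polynomial. Under the randomized Exponential Time Hypothesis the exponent is optimal up to a constant factor, and a set of secant directions has a neighborhood admitting a fully polynomial additive approximation scheme if and only if its secant dimension is finite. Some regularity is necessary: exact computation is NP-hard on one-dimensional Lipschitz graphs, and inverse-polynomial approximation is NP-hard on bi-Lipschitz curves.
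\end{abstract}

\section{Introduction}

The Wasserstein barycenter~\cite{AC} is the notion of average that Optimal Transport induces on probability distributions. For distributions $\mu_1,\dots,\mu_k$ on $\R^d$ and positive weights $\lambda_1,\dots,\lambda_k$ of total mass one, a barycenter is any solution of
\begin{equation}\label{eq:bary}
\OPT=\min_\nu\ \sum_{i=1}^k\lambda_i\,\cW^2(\mu_i,\nu).
\end{equation}
Here $\nu$ ranges over all distributions on $\R^d$, and $\cW^2(\mu,\nu)$ is the least value of $\E\|X-Y\|^2$ over couplings of $X\sim\mu$ and $Y\sim\nu$. In computations, each $\mu_i$ is a point cloud with at most $n$ atoms, and all coordinates, masses and weights are rationals of at most $\log U$ bits.

Two theorems of Altschuler and Boix-Adser\`a frame the complexity of~\eqref{eq:bary}. The problem is solvable in polynomial time when $d$ is fixed~\cite{ABfixed}. When $d$ may grow it is NP-hard, and even inverse-polynomial accuracy is out of reach unless $\mathsf{NP}\subseteq\mathsf{BPP}$~\cite{ABhard}. Many applications, such as averaging collections of images or word embeddings, have large $d$. The usual reason for optimism about such data is the \emph{manifold hypothesis}: the points have many coordinates but lie on or near a manifold of low dimension~\cite{FMN}. The paper~\cite{ABhard} closes by asking which properties of the inputs permit efficient computation. It singles out low-dimensional manifolds, for which there is empirical evidence~\cite{CAD}, and structured geometric configurations of the supports. This leads to the following question.
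\begin{center}
\emph{Does low intrinsic dimension lift the curse of dimensionality for Wasserstein barycenters?}
\end{center}

The difficulty is that the barycenter leaves the manifold. Its atoms are averages of $k$ data points, so they range over the convex hull, and the convex hull of a smooth curve can have full dimension. For example, the curve $\theta\mapsto(j^{-3}\cos j\theta,\ j^{-3}\sin j\theta)_{j\le d/2}$ has length and curvature bounded independently of $d$, yet it spans $\R^d$. For large $d$, a subspace that approximates it to accuracy $\eps$ must have dimension $\eps^{-\Omega(1)}$. Projecting the data and calling a fixed-dimension algorithm therefore gives only a running time exponential in a power of $1/\eps$.

\subsection{Contributions}

\subsubsection{Exact computation on manifolds}

We answer the question affirmatively for the standard model of the manifold hypothesis, which bounds dimension, volume and reach~\cite{FMN}. The \emph{reach} of a set is the largest $\tau$ such that every point at distance less than $\tau$ from the set has a unique nearest point in it. Manifolds are smooth, compact and without boundary.

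\begin{theorem}[Polynomial time on manifolds]\label{thm:manifold}
Fix $m$, $V$ and $\tau>0$. There is a deterministic algorithm with the following guarantee. If the supports of $\mu_1,\dots,\mu_k$ lie on an $m$-dimensional submanifold of $\R^d$ of volume at most $V$ and reach at least $\tau$, then it computes an exact barycenter with at most $nk$ atoms in $\poly(n,k,d,\log U)$ time.
\end{theorem}

The algorithm is told neither the manifold nor $m,V,\tau$. The degree of the polynomial depends only on $m$ and $V/\tau^m$. The only feature of the data that matters is the set of directions in which two atoms of the same measure differ.

\begin{definition}\label{def:secant}
The \emph{secant set} $\cS$ of an instance consists of the unit vectors $(x-x')/\|x-x'\|$, where $x\neq x'$ are atoms of the same $\mu_i$. The \emph{secant dimension} of a set $\cS$ of unit vectors is
\[
D(\cS)=\inf\{\tr T:\ T\succeq0,\ \langle u,Tu\rangle\ge1\text{ for all }u\in\cS\}.
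\]
For $\kappa\in(0,1)$, a sequence of unit vectors is \emph{$\kappa$-independent} if each term is at distance more than $\kappa$ from the span of the earlier terms. We write $r_\kappa(\cS)$ for the largest length of such a sequence in $\cS$.
\end{definition}

Both parameters are at most $d$, and they can be far smaller. On a manifold as above, $D(\cS)=O_m(V/\tau^m)$, and $r_\kappa(\cS)$ is bounded independently of $n,k,d$ for each $\kappa$. If every support lies on the graph of an $L$-Lipschitz map $\R^m\to\R^{d-m}$, then $D(\cS)\le m(1+L^2)$, as one sees by taking for $T$ a multiple of the projection onto $\R^m$. Theorem~\ref{thm:manifold} follows from a more general statement.

\begin{theorem}[Exact algorithm]\label{thm:exact}
Given an instance and an integer $D\ge D(\cS)$, an exact barycenter with at most $nk$ atoms can be computed deterministically in time
\[
(2D)^{O(r^2)}\,(nk)^{O(r)}\,\poly(d,\log U),\qquad\text{where } r=r_\kappa(\cS)\text{ and }\kappa=\frac1{1000\sqrt D}.
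\]
\end{theorem}

Exact linear dependence, which underlies the fixed-dimension algorithms, is thus replaced by dependence up to a \emph{constant angle}, and the answer is still exact.

\subsubsection{Approximation and the secant dimension}

For approximation, a bound on $D(\cS)$ alone suffices, and the data may be noisy. Throughout, $R$ bounds the squared diameter of the union of the supports, and $0<\eps\le R$.

\begin{theorem}[Approximation scheme]\label{thm:approx}
Suppose that the atoms can be moved, each by at most $\zeta\ge0$, so that the resulting secant set has secant dimension at most $D$, where $D\ge1$. There is a randomized algorithm that, given the original instance and $D,\zeta,\eps$, outputs with probability at least $2/3$ a distribution of objective value at most $\OPT+\eps$. Its running time is
\[
\poly(n,k,d,\log U)\cdot(2R/\eps)^{O(D)}\cdot\exp\big(O((D+\log n)\zeta^2/\eps)\big).
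\]
\end{theorem}

In particular, for data within distance $\zeta$ of a manifold as in Theorem~\ref{thm:manifold}, every accuracy $\eps\ge\zeta^2$ is attainable in $\poly(n,k,d,\log U,R/\eps)$ time.

The secant dimension also gives a lower bound, for \emph{every} prescribed set of directions, once small angular perturbations are allowed. View $\R^d$ as the first $d$ coordinates of $\ell^2$. For a nonempty set $\cA$ of unit vectors in $\ell^2$, define $D(\cA)\in[1,\infty]$ as above, with $T$ ranging over positive trace-class operators. Let $\cI(\cA,\eta)$ be the class of instances all of whose secants are within distance $\eta$ of $\cA\cup-\cA$. We abbreviate the randomized Exponential Time Hypothesis as rETH.

\begin{theorem}[Lower bound]\label{thm:lower}
Assuming rETH, there is a constant $c>0$ such that the following holds for all $\cA$ and all $\eta\in(0,1]$. If a randomized algorithm computes $\OPT$ on $\cI(\cA,\eta)$ to additive error $\eps$, with probability $2/3$, in time $O((nkd\log U\cdot R/\eps)^a)$ for some $a\ge1$, then
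\[
a\ge c\,\eta^2D(\cA).
\]
If $\cA\subset\R^{d_0}$, this holds even for algorithms that handle only instances in $\R^{d_0}$.
\end{theorem}

The unit sphere of $\R^{d_0}$ has secant dimension $d_0$. Hence the exponent $O(D)$ in Theorem~\ref{thm:approx} and the exponent $O(r)$ of $nk$ in Theorem~\ref{thm:exact} are optimal up to constant factors under rETH. We also obtain a classification.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Assume rETH. There exists $\eta>0$ for which $\cI(\cA,\eta)$ admits a randomized $\eps$-additive approximation algorithm running in $\poly(n,k,d,\log U,R/\eps)$ time if and only if $D(\cA)<\infty$.
\end{corollary}

\subsubsection{Regularity is necessary}

Low dimension in a purely metric sense does not suffice, even for curves.

\begin{theorem}[Hardness on rough curves]\label{thm:rough}
Let the weights be uniform, and let each $\mu_i$ be uniform on two points.
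\begin{itemize}
\item[(a)] Computing $\OPT$ exactly is NP-hard, even if all atoms lie on the graph of one $4$-Lipschitz map $\R\to\R^{d-1}$.
\item[(b)] Unless $\mathsf P=\mathsf{NP}$, no deterministic algorithm computes $\OPT$ to additive error $\eps$ in time $\poly(k,d,\log U,R/\eps)$, even if all atoms lie on one bi-Lipschitz image of an interval with distortion at most $6$.
\end{itemize}
\end{theorem}

Curves thus exhibit three regimes. Bounded length and inverse reach allow exact computation. On Lipschitz graphs there is a fully polynomial additive approximation scheme, but exact computation is NP-hard. On bi-Lipschitz curves, inverse-polynomial approximation is NP-hard too.

\subsection{Techniques}

\paragraph{Starting point: the cheapest hub.}
As in~\cite{ABfixed,ABhard}, we work with the separation problem for the dual of~\eqref{eq:bary}. It asks for a hub $y\in\R^d$ minimizing a function $\Phi(y)$, which is the lower envelope of up to $n^k$ paraboloids, one for each choice of one atom per measure. The optimal choice at $y$ changes only across $O(kn^2)$ hyperplanes, which we call walls. In fixed dimension one can list all cells cut out by the walls. For data on a curve there can be $2^k$ cells, so we must restrict the search to hubs that are nearly optimal.

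\paragraph{Near-optimal solutions do not cancel.}
Passing from one choice of atoms to another moves the hub by a sum of $k$ multiples of secants. Each secant makes a small angle with a subspace $E$ of bounded dimension. The sum need not, because the components in $E$ may cancel. We show that such cancellation cannot occur between two near-optimal choices, since otherwise a hybrid of the two would beat the optimum. Consequently, a guess for the optimal hub can be made twice as accurate by searching along a translate of $E$. The translate is recomputed at each scale, so the search is not confined to any low-dimensional subspace.

\paragraph{Counting near-optimal hubs.}
Exact computation needs polynomially many scales, and the search branches at each of them. Our main technical result is that, at every scale, only polynomially many well-separated hubs are near-optimal. The absence of cancellation implies that the segment between two such hubs crosses some wall \emph{transversally}. We charge each hub to such a wall and recurse on the hubs near that wall. The normals of the walls met along the recursion are $\kappa$-independent, so its depth is at most $r$.

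\paragraph{Approximation by Gaussian perturbation.}
When only $D$ is bounded, a suitable $E$ need not exist. We instead add isotropic Gaussian noise to the current hub, reoptimize the atoms, and decrease the noise. The Sudakov--Fernique inequality, applied to one measure at a time, shows that this noise does no more harm than it would in dimension $D$. A step then halves the distance to the optimum with probability $e^{-O(D)}$.

\paragraph{Lower bound.}
A set of secant dimension $D$ contains $\Omega(\eta^2D)$ directions close to an orthonormal frame. By tilting them slightly, we realize an arbitrary quadratic form in that many integer variables. The Chinese Remainder Theorem then packs a 3-SAT formula into these variables with only a constant-factor loss in the total number of bits.

\subsection{Related work}

\subsubsection{Algorithms for Wasserstein barycenters}

\paragraph{Exact algorithms.}
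The multimarginal linear program has $n^k$ variables~\cite{ABM}, and the algorithm of~\cite{ABfixed} takes $(nk)^{O(d)}$ time up to polynomial factors. Recently, W\"arns\"ater, Ringh and Karlsson~\cite{WRK} gave another exact algorithm, which enumerates the $O((nk)^d)$ vertices of a lifted Minkowski sum. They also use spatial branch and bound over hubs in a practical variant. The polynomial-time guarantees in these works require fixed $k$ or fixed $d$. Enumeration of cells is likewise the classical method for maximizing convex quadratics of fixed rank over the hypercube~\cite{AFLS}.

\paragraph{Approximation in high dimension.}
Restricting $\nu$ to the input atoms gives a $2$-approximation~\cite{Bor}. Candidate points built from small collections of atoms give a polynomial-time approximation scheme; see the account in~\cite[\S1.2]{WRK}. Random projection reduces the dimension to a logarithmic one at fixed accuracy~\cite{ISZ}. By~\cite{ABhard}, no method for general inputs can be polynomial in $R/\eps$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Cohen, Arbel and Deisenroth~\cite{CAD} exploit low-dimensional structure through generative models and prove convergence to stationary points. We know of no earlier exact or fully polynomial algorithm for~\eqref{eq:bary} under the manifold hypothesis.

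\subsubsection{Intrinsic dimension}

Covering numbers govern the statistical rates of Optimal Transport~\cite{WB}. Theorem~\ref{thm:rough}(b) shows that they do not govern the computation of barycenters. Secant sets are a standard tool for embedding manifolds~\cite{BW}, and $D(\cS)$ is a one-sided version of the trace minimization used for that purpose in~\cite{NuMax}. Our problem differs from the barycenter problem \emph{within} a Riemannian manifold~\cite{KP}, where distances are geodesic and $\nu$ is confined to the manifold.

\subsubsection{Hardness}

The reduction in~\cite{ABhard} rules out polynomial dependence on $d$, but leaves open running times of the form $g(d)\poly(n,k,\log U)$. Theorem~\ref{thm:lower} excludes these under rETH. Like~\cite{ABhard}, it uses the toolkit of~\cite{ABmothard}. Splitting a formula into blocks encoded by integers is a familiar device from lower bounds for $k$-SUM~\cite{PW}. Theorem~\ref{thm:rough} adapts the NP-hardness of maximizing the Euclidean norm over a sum of segments~\cite{BGKL}.

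\subsection{Outline}

Section~\ref{sec:prelim} sets up the hub problem. Section~\ref{sec:exact} proves Theorems~\ref{thm:manifold} and~\ref{thm:exact}, Section~\ref{sec:approx} proves Theorem~\ref{thm:approx}, and Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:disc} lists open problems. Two routine arguments appear in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The distinct atoms of $\mu_i$ are $x_{ij}$, for $j\in[n_i]$ with $n_i\le n$. We also write $\mu_i$ for the vector of masses. We assume that $\cS\ne\emptyset$, as the problem is otherwise trivial; thus $n\ge2$ and $D(\cS)\ge1$. In finite dimension the infimum defining $D(\cS)$ is attained. The orthogonal projection onto a subspace $F$ is $P_F$, and $g$ denotes a standard Gaussian vector in $\R^d$. A set is \emph{$h$-separated} if its pairwise distances are at least $h$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

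By the sparsification lemma~\cite{IPZ}, rETH is equivalent to the following statement: for some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT instances with $m$ clauses in time $O(2^{\delta_0m})$.

\subsection{The hub problem}

A \emph{tuple} $\sigma\in\prod_i[n_i]$ selects one atom from each measure. Its \emph{hub} and \emph{cost} are
\[
y_\sigma=\sum_i\lambda_ix_{i\sigma_i},\qquad
C_\sigma=\sum_i\lambda_i\|x_{i\sigma_i}-y_\sigma\|^2=\sum_i\lambda_i\|x_{i\sigma_i}\|^2-\|y_\sigma\|^2 .
\]
It is well known that $\OPT$ is the minimum of $\E\,C_\sigma$ over random tuples with marginals $\mu_1,\dots,\mu_k$, and that for a minimizer the law of $y_\sigma$ is a barycenter~\cite{AC,ABM}. Given rational potentials $\varphi=(\varphi_{ij})$, the \emph{hub problem} is to minimize
\[
f(\sigma)=C_\sigma-\sum_i\varphi_{i\sigma_i}.
\]
For $\varphi=0$ and uniform weights this is, up to scaling, the \textsc{Cheapest-Hub} problem of~\cite{ABhard}. Let $f^*$ be the minimum, put $\gap(\sigma)=f(\sigma)-f^*$, and fix a minimizer $\sigma^*$ with hub $y^*$.

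For $y\in\R^d$ define
\begin{equation}\label{eq:Phi}
\Phi(y)=\sum_i\min_j\big(\lambda_i\|x_{ij}-y\|^2-\varphi_{ij}\big)=\min_\sigma\big(f(\sigma)+\|y-y_\sigma\|^2\big).
\end{equation}
The two expressions agree because $\sum_i\lambda_i\|x_{i\sigma_i}-y\|^2=C_\sigma+\|y-y_\sigma\|^2$. Let $\sigma(y)$ be a minimizing tuple, with ties broken by index. The first expression shows that $\Phi(y)$ and $\sigma(y)$ are computable in polynomial time. For $s>0$, the set of near-optimal points at scale $s$ is
\[
G_s=\{y\in\R^d:\ \Phi(y)\le f^*+s^2\}.
\]
The second expression shows that $\Phi\ge f^*$, and that
\begin{equation}\label{eq:good}
\|y-y^*\|\le s\quad\Longrightarrow\quad y\in G_s\quad\Longrightarrow\quad\gap(\sigma(y))+\|y-y_{\sigma(y)}\|^2\le s^2 .
\end{equation}

A \emph{wall} is a set of the form
\[
\{y:\ \lambda_i\|x_{ij}-y\|^2-\varphi_{ij}=\lambda_i\|x_{ij'}-y\|^2-\varphi_{ij'}\},\qquad j\ne j'.
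\]
It is a hyperplane whose unit normal is the secant in direction $x_{ij}-x_{ij'}$. There are at most $N:=kn^2$ walls. If $\sigma(y)_i=j$ and $\sigma(y')_i=j'$, then this wall meets the segment $[y,y']$.

\subsection{Reductions between the hub problem and barycenters}

We use three reductions. The first is an application of the ellipsoid method.

\begin{prop}[\cite{ABfixed,ABmotalg}]\label{prop:ellipsoid}
Given an oracle that returns an optimal tuple for any potentials, an exact barycenter with at most $nk$ atoms can be computed deterministically using $\poly(n,k,d,\log U)$ time and oracle calls. The potentials queried have polynomial bit complexity.
\end{prop}

The second is a variant of a result in~\cite{ABmotalg}. A proof in the form we need is in Appendix~\ref{app:online}.

\begin{prop}\label{prop:online}
Given an oracle that returns a tuple with $\gap\le\eps/2$ for any potentials, a distribution of objective value at most $\OPT+\eps$ can be computed using $O(nR^2/\eps^2)$ oracle calls and $\poly(n,k,d,\log U,R/\eps)$ further time.
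\end{prop}

The third goes in the opposite direction.

\begin{prop}[{\cite[Theorem 3.2]{ABmothard}}]\label{prop:converse}
Fix the atoms and weights, and let $H$ bound all $|C_\sigma|$ and $|\varphi_{ij}|$. Suppose that these numbers have $\poly(n,k)$ bits and that an oracle computes $\OPT$ to additive error $\eps$ for any masses on the atoms. Then a randomized algorithm computes $f^*$ to additive error $\eps\poly(n,k)$, with probability $2/3$, using $\poly(n,k,H/\eps)$ time and oracle calls.
\end{prop}

The cited theorem has all $n_i$ equal. This can be arranged by repeating atoms, and merging the copies before each oracle call.

\section{Exact computation}\label{sec:exact}

Throughout this section, $D\ge D(\cS)$ is an integer, $\kappa=1/(1000\sqrt D)$, and $r=r_\kappa(\cS)$. Our goal is the following lemma.

\begin{lemma}[Exact hubs]\label{lem:exacthub}
The hub problem can be solved deterministically in time $(2D)^{O(r^2)}(nk)^{O(r)}$ times a fixed polynomial in the bit length of the input.
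\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Combine Lemma~\ref{lem:exacthub} with Proposition~\ref{prop:ellipsoid}.
\end{proof}

To apply this to manifolds we need two geometric facts. The first follows from standard properties of reach and is proved in Appendix~\ref{app:reach}. The second is a determinant argument of the kind used to analyze greedy reduced bases~\cite{DPW}.

\begin{lemma}\label{lem:reach}
Let $\cM\subset\R^d$ be an $m$-dimensional manifold of volume at most $V$ and reach at least $\tau$, and let $\delta\in(0,1/2]$. There is a subspace of dimension $O_m(V\tau^{-m}\delta^{-m})$ that is within distance $\delta$ of $(x-x')/\|x-x'\|$ for all distinct $x,x'\in\cM$.
\end{lemma}

\begin{lemma}\label{lem:det}
Let $\theta\in(0,1)$. If every vector in $\cS$ is within distance $\theta^2/2$ of one $q$-dimensional subspace, then $r_\theta(\cS)<2q$.
\end{lemma}

\begin{proof}
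Put $\delta=\theta^2/2$, and suppose that $u_1,\dots,u_{2q}\in\cS$ is $\theta$-independent. The Gram matrix of these vectors has determinant greater than $\theta^{4q}$. Its $q$ largest eigenvalues sum to at most the trace $2q$. Its $q$ smallest eigenvalues sum to at most $2q\delta^2$, by the Eckart--Young theorem. The AM--GM inequality then bounds the determinant by $2^q(2\delta^2)^q=\theta^{4q}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
Greedily build a $\frac12$-independent sequence in $\cS$ that cannot be extended, and let $F$ be its span. Every secant $u$ satisfies $\|P_Fu\|^2\ge3/4$. So $T=2P_F$ is feasible, and $D:=2\dim F\ge D(\cS)$. Run the algorithm of Theorem~\ref{thm:exact} with this $D$.

Put $v=V/\tau^m$. Lemmas~\ref{lem:reach} and~\ref{lem:det} give $r_\theta(\cS)=O_m(v\theta^{-2m})$ for all $\theta\in(0,1)$. Taking $\theta=1/2$ gives $D=O_m(v)$. Taking $\theta=\kappa$ then gives $r=O_m(v^{m+1})$. Both bounds are independent of $n,k,d$ and $U$.
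\end{proof}

The rest of the section proves Lemma~\ref{lem:exacthub}. Let $E$ be the span of a $\kappa$-independent sequence in $\cS$ that cannot be extended. Then
\begin{equation}\label{eq:E}
\dim E\le r,\qquad\dist(u,E)\le\kappa\quad\text{for all }u\in\cS .
\end{equation}
A rational orthogonal basis of $E$ can be found greedily in polynomial time, by working with the unnormalized differences $x_{ij}-x_{ij'}$ and comparing squared distances.

\subsection{Near-optimal tuples do not cancel}

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $\sigma,\sigma'$ be tuples and put $\Delta_i=\lambda_i(x_{i\sigma'_i}-x_{i\sigma_i})$, so that $\sum_i\Delta_i=y_{\sigma'}-y_\sigma$. Then
\[
\Big(\sum_i\|\Delta_i\|\Big)^2\le2D\Big(\|y_{\sigma'}-y_\sigma\|^2+2\gap(\sigma)+2\gap(\sigma')\Big).
\]
\end{lemma}

\begin{proof}
Let $\Lambda^2$ denote the quantity in parentheses on the right. Fix $I\subseteq[k]$, and put $p=\sum_{i\in I}\Delta_i$ and $q=\sum_{i\notin I}\Delta_i$. Swapping the entries of $\sigma$ and $\sigma'$ indexed by $I$ produces tuples $\pi,\pi'$ with hubs $y_\sigma+p$ and $y_\sigma+q$. Now $f$ is a sum of terms that each depend on one entry, minus the squared norm of the hub. Therefore
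\begin{align*}
f(\pi)+f(\pi')-f(\sigma)-f(\sigma')
&=\|y_\sigma\|^2+\|y_\sigma+p+q\|^2-\|y_\sigma+p\|^2-\|y_\sigma+q\|^2\\
&=2\langle p,q\rangle .
\end{align*}
The left side is at least $-\gap(\sigma)-\gap(\sigma')$. Hence $\|p-q\|^2=\|p+q\|^2-4\langle p,q\rangle\le\Lambda^2$. For a vector $w$, choosing $I=\{i:\langle w,\Delta_i\rangle\ge0\}$ gives
\[
\sum_i|\langle w,\Delta_i\rangle|=\langle w,p-q\rangle\le\Lambda\|w\|.
\]
Let $T$ attain $D(\cS)$ and take $w=T^{1/2}g$. Each $\Delta_i$ is a multiple of a secant, so
\[
\sum_i\|\Delta_i\|\le\sum_i\|T^{1/2}\Delta_i\|=\sqrt{\tfrac\pi2}\ \E\sum_i|\langle w,\Delta_i\rangle|\le\sqrt{\tfrac\pi2}\,\Lambda\,\E\|w\|\le\sqrt{2D}\,\Lambda.\qedhere
\]
\end{proof}

\begin{lemma}[Pairs of near-optimal points]\label{lem:pairs}
Let $y,y'\in G_s$ with $h:=\|y'-y\|\ge8s$. Then:
\begin{itemize}
\item[(i)] Some wall meets $[y,y']$ and has a unit normal $u$ with $|\langle u,y'-y\rangle|\ge2\kappa h$.
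\item[(ii)] $\|P_E(y'-y)\|\ge h/2$.
\item[(iii)] One of the at most $N$ numbers $\ell=\lambda_i\|x_{ij}-x_{ij'}\|$ satisfies $\ell/(2\sqrt D)\le h\le2k\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Define the $\Delta_i$ from $\sigma=\sigma(y)$ and $\sigma'=\sigma(y')$. By~\eqref{eq:good}, both gaps are at most $s^2\le h^2/64$, and
\begin{equation}\label{eq:close}
\Big\|\sum_i\Delta_i-(y'-y)\Big\|\le2s\le h/4 .
\end{equation}
The triangle inequality and Lemma~\ref{lem:exchange} give
\begin{equation}\label{eq:mass}
\tfrac34h\le\sum_i\|\Delta_i\|\le\sqrt{2D\left(\tfrac{25}{16}+\tfrac1{16}\right)}\;h\le2\sqrt D\,h .
\end{equation}
For (i), note that $\sum_i\langle\Delta_i,y'-y\rangle\ge\frac34h^2$ by~\eqref{eq:close}. By~\eqref{eq:mass}, some $\Delta_i\ne0$ satisfies
\[
\Big\langle\frac{\Delta_i}{\|\Delta_i\|},\,y'-y\Big\rangle\ge\frac{3h}{8\sqrt D}\ge2\kappa h.
\]
The wall between atoms $\sigma_i$ and $\sigma'_i$ of $\mu_i$ has the required properties. For (ii), combine~\eqref{eq:E},~\eqref{eq:close} and~\eqref{eq:mass} to get $\dist(y'-y,E)\le h/4+2\kappa\sqrt D\,h\le h/2$. For (iii), take $\ell=\max_i\|\Delta_i\|$ and use~\eqref{eq:mass}.
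\end{proof}

\subsection{There are few near-optimal hubs}

The bound in the next lemma depends on neither the scale $s$ nor the ambient dimension.

\begin{lemma}[Counting]\label{lem:count}
For every $s>0$, every $8s$-separated subset of $G_s$ has at most $(2D)^{O(r^2)}(nk)^{O(r)}$ points.
\end{lemma}

\begin{proof}
It suffices to consider finite subsets. Set
\[
\beta=2/\kappa,\qquad K=(16\beta+1)^r,\qquad J=N^2\big(\log_2(4k\sqrt D)+2\big),\qquad B=1+JK .
\]

\emph{Step 1: thinning.} Let $Y\subseteq G_s$ be $\rho$-separated, where $\rho\ge8s$. We show that $Y$ has a subset of size at least $|Y|/K$ whose pairwise distances exceed $4\beta\rho$. By Lemma~\ref{lem:pairs}(ii), $P_E$ maps $Y$ injectively to a $(\rho/2)$-separated set. Comparing volumes in $E$, any ball of radius $4\beta\rho$ contains at most $K$ points of $Y$. Now repeatedly select a point of $Y$ and delete all points in the ball of that radius around it.

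\emph{Step 2: induction over intersections of walls.} Call an affine subspace $A$ \emph{admissible of order $j$} if it is the intersection of $j$ walls whose unit normals form a $\kappa$-independent sequence. Necessarily $j\le r$, and $\R^d$ is admissible of order $0$. We prove the following claim by downward induction on $j$, simultaneously for all $s>0$.
\begin{quote}
Let $A$ be admissible of order $j$. Let $Y\subseteq G_s$ be a finite set whose points are within distance $s$ of $A$ and have pairwise distances exceeding $\beta s$. Then $|Y|\le B^{r-j}$.
\end{quote}

Let $F$ be the span of the $j$ normals, so that $A$ is a translate of $F^\perp$. Order $Y$ arbitrarily. Consider any $y\in Y$ other than the first, and let $y'$ be a nearest point to $y$ among its predecessors. Let $h=h(y)$ be the integer power of two with $h/2<\|y'-y\|\le h$. Let $W=W(y)$ be a wall provided by Lemma~\ref{lem:pairs}(i) for the pair $y,y'$, and let $u$ be its unit normal.

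First, $A\cap W$ is admissible of order $j+1$. Indeed, both points are within $s$ of $A$, so
\[
\|P_F(y'-y)\|\le2s<\kappa\|y'-y\|.
\]
Since $|\langle u,y'-y\rangle|\ge2\kappa\|y'-y\|$, we get $|\langle P_{F^\perp}u,y'-y\rangle|>\kappa\|y'-y\|$. Hence
\begin{equation}\label{eq:transversal}
\dist(u,F)=\|P_{F^\perp}u\|>\kappa .
\end{equation}
If $j=r$, this contradicts the definition of $r$. In that case $Y$ has no second point, which proves the base case. Assume from now on that $j<r$.

Second, $y$ is close to $A\cap W$. Pick $z\in[y,y']\cap W$. Then $\|y-z\|\le h$, and $\dist(z,A)\le s$ by convexity. The projection of $z$ onto $A$ is thus within $s$ of $W$. Starting from this projection and moving in one of the directions $\pm P_{F^\perp}u$, we stay in $A$, and by~\eqref{eq:transversal} we reach $W$ after a distance of at most $s/\kappa$. Therefore
\begin{equation}\label{eq:near}
\dist(y,A\cap W)\le h+s+s/\kappa\le h+\beta s<2h .
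\end{equation}

Now group the points other than the first into classes according to the pair $(h(y),W(y))$. By Lemma~\ref{lem:pairs}(iii), $h(y)$ takes at most $N(\log_2(4k\sqrt D)+2)$ values, so there are at most $J$ classes. Fix a nonempty class, with label $(h,W)$. Each of its points is farther than $h/2$ from all its predecessors, so the class is $(h/2)$-separated. Moreover $h/2>\beta s/2\ge8s$. By Step 1, the class has a subset $Y'$ that contains at least a $1/K$ fraction of it and has pairwise distances exceeding $\beta\cdot2h$.

We have $Y'\subseteq G_s\subseteq G_{2h}$. By~\eqref{eq:near}, the induction hypothesis applies to $Y'$, with the admissible subspace $A\cap W$ and the scale $2h$. Thus each class has at most $KB^{r-j-1}$ points, and
\[
|Y|\le1+JKB^{r-j-1}\le B^{r-j}.
\]
This proves the claim.

\emph{Step 3: conclusion.} Given an $8s$-separated subset of $G_s$, apply Step 1 and then the claim with $A=\R^d$. The subset has at most $KB^r$ points. Since $K=(2D)^{O(r)}$ and $J\le(2Dnk)^{O(1)}$, the lemma follows.
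\end{proof}

\subsection{Proof of Lemma~\ref{lem:exacthub}}

Fix a finite set $Z\subset E$ of rational points such that every point of $E$ of norm at most $2$ is within $1/250$ of $Z$. A grid in a rational orthogonal basis of $E$, rescaled to have lengths in $[1/2,1]$, gives such a set with $|Z|\le O(\sqrt r)^r$.

The algorithm maintains a scale $s$ and a finite list $\cL\subset\R^d$ with the following invariant:
\begin{equation}\label{eq:invariant}
\text{some }c\in\cL\text{ satisfies }\|c-y^*\|\le s .
\end{equation}
Initially $\cL$ consists of the hub of an arbitrary tuple, and $s$ is the least power of two that bounds the diameter of the set of all atoms. One round consists of three steps.
\begin{enumerate}
\item \emph{Branch.} Form the candidates $y_{\sigma(c)}+sz$, for $c\in\cL$ and $z\in Z$.
\item \emph{Prune.} Keep the candidates whose value of $\Phi$ is within $(s/100)^2$ of the least value among all candidates.
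\item \emph{Thin.} Replace $\cL$ by a maximal $(s/4)$-separated subset of the remaining candidates, and then replace $s$ by $s/2$.
\end{enumerate}

\paragraph{The invariant is preserved.}
Let $c$ be as in~\eqref{eq:invariant} and put $\sigma=\sigma(c)$. By~\eqref{eq:good}, $\gap(\sigma)\le s^2$ and $\|y^*-y_\sigma\|\le2s$. Lemma~\ref{lem:exchange}, applied to $\sigma$ and $\sigma^*$, gives $\sum_i\|\Delta_i\|\le\sqrt{12D}\,s$. By~\eqref{eq:E},
\[
\dist(y^*-y_\sigma,E)\le\kappa\sqrt{12D}\,s\le s/250 .
\]
Approximating $P_E(y^*-y_\sigma)/s$ by a point of $Z$, we find a candidate $\hat y$ with $\|\hat y-y^*\|\le s/100$. Then $\Phi(\hat y)\le f^*+(s/100)^2$. Since $\Phi\ge f^*$ everywhere, $\hat y$ survives pruning. By maximality, the new list has a point within $s/4$ of $\hat y$, and hence within $s/2$ of $y^*$.

\paragraph{The list stays short.}
Every surviving candidate has value at most $\Phi(\hat y)+(s/100)^2\le f^*+(s/50)^2$. So the new list is an $(s/4)$-separated subset of $G_{s/50}$. As $s/4\ge8\cdot s/50$, Lemma~\ref{lem:count} bounds its size by $(2D)^{O(r^2)}(nk)^{O(r)}$.

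\paragraph{Termination.}
Clearing denominators in the input gives an integer $Q$ of polynomial bit length such that every $f(\sigma)$ is a multiple of $1/Q$. After polynomially many rounds, $s^2<1/Q$. The point $c$ in~\eqref{eq:invariant} then has $\gap(\sigma(c))<1/Q$, so $\sigma(c)$ is optimal. The algorithm returns the best of the tuples $\sigma(c)$ with $c\in\cL$.

Every candidate is a hub plus a power of two times a point of $Z$. Hence bit lengths remain polynomial, and the running time is as claimed.\qed

\section{Approximate computation}\label{sec:approx}

In this section we assume the hypotheses of Theorem~\ref{thm:approx}. Thus there are points $\tilde x_{ij}$ and a matrix $T\succeq0$ with $\tr T\le D$ such that, for all $i,j,j'$,
\begin{equation}\label{eq:noise}
\|x_{ij}-\tilde x_{ij}\|\le\zeta,\qquad\|\tilde x_{ij}-\tilde x_{ij'}\|\le\|T^{1/2}(\tilde x_{ij}-\tilde x_{ij'})\|.
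\end{equation}
They appear only in the analysis. Put
\[
\Gamma=\sqrt D+\sqrt{2\ln n},\qquad t_s=\min\Big\{\frac s{8\sqrt D},\ \frac{s^2}{64\,\zeta\,\Gamma}\Big\},
\]
where the second term is omitted if $\zeta=0$.

The algorithm for the hub problem starts from any tuple $\sigma$. For $s=\sqrt R,\ \sqrt R/2,\ \sqrt R/4,\dots$, up to and including the first value with $s^2\le\eps$, it draws a fresh Gaussian vector $g$ and updates
\begin{equation}\label{eq:update}
\sigma\leftarrow\sigma(y_\sigma+t_s\,g).
\end{equation}

\begin{lemma}[Approximate hubs]\label{lem:anneal}
The final tuple has $\gap\le\eps/4$ with probability at least
\[
p_0=\exp\Big(-O\big(D\log(2R/\eps)+(D+\log n)\zeta^2/\eps\big)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Answer each oracle call in Proposition~\ref{prop:online} with the best tuple from $O(p_0^{-1}\log(nR/\eps))$ independent runs. By a union bound, all calls succeed with probability at least $2/3$.

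Finite precision is harmless. The outcome of~\eqref{eq:update} depends only on the side of each wall on which $y_\sigma+t_sg$ falls, and this point is within $\xi$ of some wall with probability at most $N\xi/t_s$. Polynomially many bits in the input length, $\log(R/\eps)$ and $\log(1/p_0)$ therefore suffice to simulate a run up to total variation distance $p_0/2$.
\end{proof}

Lemma~\ref{lem:anneal} rests on the following estimate for a perturbation of the optimal hub. The perturbation $tg$ has squared norm about $t^2d$, but $d$ does not appear in the bound. Define
\[
\ell(\sigma)=\gap(\sigma)+\|y_\sigma-y^*\|^2 .
\]

\begin{lemma}[Stability under Gaussian noise]\label{lem:gauss}
For all $t>0$, we have $\E\,\ell(\sigma(y^*+tg))\le4t^2D+4t\zeta\Gamma$.
\end{lemma}

\begin{proof}
Let $\Psi(w)=f^*+\|w\|^2-\Phi(y^*+w)$. The two expressions in~\eqref{eq:Phi} give
\begin{equation}\label{eq:Psi}
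\Psi(w)=f^*+\sum_i\max_j\big(2\lambda_i\langle w,x_{ij}-y^*\rangle+b_{ij}\big)=\max_\sigma\big(2\langle w,y_\sigma-y^*\rangle-\ell(\sigma)\big),
\end{equation}
where the $b_{ij}$ do not depend on $w$. The last maximum is attained at $\sigma(y^*+w)$. Taking $\sigma=\sigma^*$ shows that $\Psi\ge0$, and $\Phi\ge f^*$ shows that $\Psi(w)\le\|w\|^2$.

We use the Sudakov--Fernique inequality in the following form~\cite{Cha}. If $X,Y$ are Gaussian vectors with $\E X_j=\E Y_j$ and $\E(X_j-X_{j'})^2\le\E(Y_j-Y_{j'})^2$ for all $j,j'$, then $\E\max_jX_j\le\E\max_jY_j$.

Consider the expectation of the $i$-th summand in~\eqref{eq:Psi} at $w=tg$, and make three changes.
\begin{itemize}
\item Replace each $x_{ij}$ by $\tilde x_{ij}$. The expectation decreases by at most $2\lambda_it\,\E\max_j\langle g,x_{ij}-\tilde x_{ij}\rangle\le2\lambda_it\zeta\sqrt{2\ln n}$.
\item Replace $g$ by $T^{1/2}g$. By~\eqref{eq:noise} and Sudakov--Fernique, the expectation does not decrease.
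\item Restore the $x_{ij}$. The expectation decreases by at most $2\lambda_it\zeta\,\E\|T^{1/2}g\|\le2\lambda_it\zeta\sqrt D$.
\end{itemize}
Summing over $i$ gives
\begin{equation}\label{eq:EPsi}
\E\Psi(tg)\le\E\Psi(tT^{1/2}g)+2t\zeta\Gamma\le t^2D+2t\zeta\Gamma .
\end{equation}
Finally, let $\sigma=\sigma(y^*+tg)$. Using this tuple in the last maximum of~\eqref{eq:Psi} at $w=2tg$, we get
\[
\Psi(2tg)\ge4t\langle g,y_\sigma-y^*\rangle-\ell(\sigma)=2\Psi(tg)+\ell(\sigma)\ge\ell(\sigma).
\]
Take expectations and apply~\eqref{eq:EPsi} with $2t$ in place of $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anneal}]
Fix a scale $s$, write $t=t_s$, and let $\Omega=\{y:\ell(\sigma(y))\le s^2/4\}$. By the choice of $t$, the bound in Lemma~\ref{lem:gauss} is at most $s^2/8$. Markov's inequality gives $\Pr[y^*+tg\in\Omega]\ge1/2$.

Let $\|c-y^*\|\le s$. The likelihood ratio of $\mathcal N(y^*,t^2I)$ with respect to $\mathcal N(c,t^2I)$ has second moment $\exp(\|c-y^*\|^2/t^2)$ under the latter law. By Cauchy--Schwarz,
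\[
\Pr[c+tg\in\Omega]\ge\tfrac14e^{-s^2/t^2}\ge\tfrac14\exp\big(-64D-4096\,\zeta^2\Gamma^2/s^2\big).
\]
So if the current hub is within $s$ of $y^*$, then with at least this probability the next tuple has $\ell\le s^2/4$. In that event its hub is within $s/2$ of $y^*$, and its gap is at most $s^2/4$.

The initial hub is within $\sqrt R$ of $y^*$. There are $O(\log(2R/\eps))$ scales. The last one satisfies $\eps/4<s^2\le\eps$, so $\sum_ss^{-2}=O(1/\eps)$. Multiplying the conditional probabilities and using $\Gamma^2=O(D+\log n)$ completes the proof.
\end{proof}

\section{Hardness}\label{sec:hard}

\subsection{Large secant dimension}

Theorem~\ref{thm:lower} follows from two lemmas. The first finds a nearly orthonormal frame in $\cA$. The second encodes satisfiability in a bounded number of integer variables.

\begin{lemma}[Frames]\label{lem:frame}
Let $k$ be a positive integer with $k\le\eta^2D(\cA)/16$. There are orthonormal, finitely supported rational vectors $e_1,\dots,e_k$, each at distance less than $\eta/2$ from $\cA$. If $\cA\subset\R^{d_0}$, they can be taken in $\R^{d_0}$.
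\end{lemma}

\begin{lemma}[Encoding 3-SAT]\label{lem:crt}
Fix $t\ge1$, and consider a 3-CNF formula with $m$ clauses. For an integer $M=O_t(2^{6m/t})$, one can compute in time $O_t(M^{O(1)})$ sets $Z_1,\dots,Z_{2t}\subseteq\mathbb Z\cap[-tM,tM]$ and a positive semidefinite integer matrix $B$ with entries bounded by $t^3M^2$, with the following property. The formula is satisfiable if and only if $z^\top Bz=0$ for some $z\in Z_1\times\dots\times Z_{2t}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t\le\eta^2D(\cA)/32$ be a positive integer. We show that $a=\Omega(t)$. This suffices, since if no such $t$ exists then the theorem follows from $a\ge1$. Put $k=2t$, and fix a frame from Lemma~\ref{lem:frame} and a positive rational $\alpha\le\eta/(8k)$. These are constants of the reduction. Below, constant \emph{factors} may depend on them, but exponents do not.

Given a formula, apply Lemma~\ref{lem:crt}, and reject if some $Z_i$ is empty. Put $\gamma=\alpha/(t^3M^2)$. Define a lower triangular $k\times k$ matrix $L$ with unit diagonal by the recursion
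\[
L_{ij}=-\gamma B_{ij}-\sum_{l<j}L_{il}L_{jl}\qquad(j<i).
\]
By induction on $j$, we have $|L_{ij}|\le\alpha+4k\alpha^2\le2\alpha$ for $j<i$. The rational vectors $v_i=\sum_jL_{ij}e_j$ satisfy
\[
\langle v_i,v_j\rangle=-\gamma B_{ij}\quad(i\ne j),\qquad\|v_i-e_i\|\le2\alpha k\le\eta/4 .
\]
Thus $v_i/\|v_i\|$ is within $\eta/2$ of $e_i$, and within $\eta$ of $\cA$.

Take uniform weights, and give $\mu_i$ the atoms $kzv_i$ for $z\in Z_i$. For any masses, the instance belongs to $\cI(\cA,\eta)$. The tuple $(z_1,\dots,z_k)$ has cost
\[
k\sum_iz_i^2\|v_i\|^2-\Big\|\sum_iz_iv_i\Big\|^2=\gamma\,z^\top Bz+\sum_i\big((k-1)\|v_i\|^2-\gamma B_{ii}\big)z_i^2 .
\]
Choose the terms of the last sum as the potentials. Then $f^*=0$ if the formula is satisfiable, and $f^*\ge\gamma$ otherwise.

The quantities $n$, $R$, $1/\gamma$ and the bound $H$ of Proposition~\ref{prop:converse} are all $O(M^2)$. Since $k$ is constant, the atoms and potentials have $O(\log M)$ bits. Apply Proposition~\ref{prop:converse} with $\eps=\gamma/\poly(n,k)$. Answer each oracle call with the median of $O(\log M)$ runs of the assumed algorithm. This decides satisfiability with bounded error in time $O(M^{c'a})=O(2^{6c'am/t})$, for an absolute constant $c'$. By rETH, $6c'a/t\ge\delta_0$.
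\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Put $\theta=\eta/4$. If a subspace $F$ has $\dim F<\theta^2D(\cA)$, then some $u\in\cA$ has $\|P_Fu\|<\theta$. Otherwise $P_F/\theta^2$ would be feasible and have trace less than $D(\cA)$. We can therefore choose $u_1,\dots,u_k\in\cA$ so that each has a projection of norm less than $\theta$ onto the span of its predecessors. Gram--Schmidt orthonormalization moves each $u_i$ by less than $\sqrt2\,\theta<\eta/2$.

It remains to perturb this frame slightly. Truncating and orthonormalizing again makes it finitely supported. It can then be made rational, because rational matrices are dense in every orthogonal group, by the Cayley transform.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crt}]
Split the clauses into $t$ groups of at most $\lceil m/t\rceil$ clauses each. For each variable, list in increasing order the groups in which it occurs. Whenever $i$ and $j$ are consecutive in this list, put the variable in a set $X_{ij}=X_{ji}$. A group contains at most $3\lceil m/t\rceil$ variables, so $\sum_{j\ne i}|X_{ij}|\le6\lceil m/t\rceil$. Assignments to the separate groups are mutually consistent if and only if groups $i$ and $j$ agree on $X_{ij}$ for all $i\ne j$.

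Fix a distinct prime for each pair $\{i,j\}$, and let $q_{ij}$ be its least power that is at least $2^{|X_{ij}|}$. Then
\[
Q_i:=\prod_{j\ne i}q_{ij}\le M:=c_t\,2^{6\lceil m/t\rceil},
\]
where $c_t$ is the product of the primes. Encode an assignment to group $i$ by the integer in $[0,Q_i)$ whose residue modulo $q_{ij}$, for each $j$, is the binary number spelled by the assignment on $X_{ij}$. Let $Z_i$ be the set of codes of the assignments that satisfy group $i$. The formula is satisfiable if and only if there are $z_i\in Z_i$ with $z_i\equiv z_j\pmod{q_{ij}}$ for all $i\ne j$.

For fixed $i$, these $t-1$ congruences hold if and only if $Q_i$ divides
\[
S_i(z)=\sum_{j\ne i}\frac{Q_i}{q_{ij}}(z_i-z_j).
\]
Indeed, modulo $q_{ij}$ only the $j$-th term survives, and its coefficient is invertible. Moreover $|S_i(z)|/Q_i\le tM$. So we may take $Z_{t+i}=\mathbb Z\cap[-tM,tM]$ and define $B$ by
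\[
z^\top Bz=\sum_{i=1}^t\big(S_i(z)-Q_iz_{t+i}\big)^2 .
\]
Each of these $t$ linear forms has coefficients bounded by $tM$, which gives the bound on $B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If $D(\cA)=\infty$, Theorem~\ref{thm:lower} excludes every exponent $a$, for every $\eta$. Otherwise, let $T$ be feasible with finite trace and put $\eta=1/(2\sqrt{\tr T})$. Since $\|T^{1/2}\|\le\sqrt{\tr T}$, every unit vector $u$ within $\eta$ of $\cA\cup-\cA$ satisfies $\|T^{1/2}u\|\ge1/2$. Compressing $4T$ to $\R^d$ shows that all instances in $\cI(\cA,\eta)$ have secant dimension at most $4\tr T$. Apply Theorem~\ref{thm:approx} with $\zeta=0$.
\end{proof}

\subsection{Rough curves}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Let $\mu_i$ be uniform on the endpoints $c_i\pm a_i/2$ of a segment. A coupling of the $\mu_i$ is a random vector $\xi\in\{\pm1\}^k$ with mean zero. Its expected cost is an explicit constant minus $\E\|\sum_i\xi_ia_i\|^2/(4k^2)$. An optimal coupling mixes a maximizing sign vector with its negative. So computing $\OPT$ amounts to computing
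\[
\frac1{4k^2}\max_{\xi\in\{\pm1\}^k}\Big\|\sum_i\xi_ia_i\Big\|^2,
\]
wherever the segments are placed.

We reduce from unweighted \textsc{Max-Cut}, which is NP-hard~\cite{GJS}. Take a graph on the vertex set $[q]$ and orient its edges arbitrarily. Let $e_0,\dots,e_q$ be coordinate vectors. Using one further coordinate per edge, let $b_v$ be the signed incidence vector of vertex $v$. Then $\|b_v\|^2\le q$, and $\|\sum_vz_vb_v\|^2=\sum_{v\sim w}(z_v-z_w)^2$, where the sum is over edges.

(a) Put $s_v=2^{-v}$ and $\beta=2^{-q}/(4q)$, and use the $k=2q$ vectors
\[
a_v^\pm=\tfrac13s_ve_0\pm(s_ve_v+\beta b_v).
\]
Each has a positive $e_0$-component and slope at most $3\sqrt{1+1/16}<4$ over the $e_0$-axis. Placed end to end, the segments lie on the graph of a $4$-Lipschitz map.

Given signs $\xi_v^\pm$, put $z_v=(\xi_v^+-\xi_v^-)/2$ and $z'_v=(\xi_v^++\xi_v^-)/2$. One of these two numbers is $0$ and the other is $\pm1$. We have
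\begin{equation}\label{eq:cut}
\tfrac14\Big\|\sum_v(\xi_v^+a_v^++\xi_v^-a_v^-)\Big\|^2=\sum_vs_v^2z_v^2+\beta^2\sum_{v\sim w}(z_v-z_w)^2+\tfrac19\Big(\sum_vs_vz'_v\Big)^2 .
\end{equation}
Let $S=\sum_vs_v^2$. If $z\in\{\pm1\}^q$, the right side equals $S$ plus $4\beta^2$ times the size of the cut defined by $z$. Otherwise, let $v$ be the first vertex with $z_v=0$. The three terms are then at most $S-s_v^2$, at most $2\beta^2q^2\le s_v^2/8$, and at most $4s_v^2/9$, respectively. Their total is less than $S$. Hence the maximum of~\eqref{eq:cut} is $S+4\beta^2\cdot\mathrm{maxcut}$, and $\OPT$ determines the maximum cut.

(b) Use the $k=q$ vectors $a_v=e_v+b_v/q$. Then $\max_\xi\|\sum_v\xi_va_v\|^2=q+4\,\mathrm{maxcut}/q^2$, so accuracy $\eps=1/(3q^4)$ determines the maximum cut. Place the segments on the polygonal path whose successive edges are $a_1,e_0,a_2,e_0,\dots,a_q$. Since $\|a_v\|\le\sqrt2$, we may take $R=9q^2$.

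To bound the distortion, consider a subarc of this path. If it contains exactly $j\ge1$ complete $e_0$-edges, then its chord has length at least $j$, and its own length is at most $(j+2)+\sqrt2(j+1)\le6j$. If it contains none, then it consists of part of a single $a_v$ and pieces in the orthogonal direction $e_0$, so its length is at most $\sqrt2$ times its chord. The arclength parametrization therefore has distortion at most $6$.
\end{proof}

\section{Discussion and outlook}\label{sec:disc}

The hardness of barycenters in high dimension depends on the directions of the secants, and a manifold of bounded geometry has too few independent directions to support it. Our results concern asymptotic complexity, and we make no claim that the algorithms are practical as stated. On manifolds we obtain the exponent $O_m(V/\tau^m)$ for approximation, but only $O_m((V/\tau^m)^{m+1})$ for exact computation. We do not know the optimal exponent for the latter.

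Corollary~\ref{cor:dichotomy} classifies restrictions on secant directions that tolerate small perturbations. It does not address fragile structure, such as exact orthogonality, or assumptions on the masses. Finally, both algorithms rely on the squared Euclidean cost through the identity~\eqref{eq:Phi}. It remains open whether the manifold hypothesis also yields fully polynomial approximation schemes for the generalized $(p,q)$-barycenters of~\cite{ABhard}, such as Wasserstein medians.

\appendix
\section{Deferred proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:online}}\label{app:online}

For $p=(p_1,\dots,p_k)$ with $p_i\in[0,R]^{n_i}$, let
\[
\Lambda(\sigma,p)=C_\sigma+\sum_i\lambda_i\big(\langle\mu_i,p_i\rangle-p_{i\sigma_i}\big).
\]
Averaging over an optimal coupling shows that $\min_\sigma\Lambda(\sigma,p)\le\OPT$ for all $p$. The oracle, called with $\varphi_{ij}=\lambda_ip_{ij}$, therefore returns a tuple with $\Lambda(\sigma,p)\le\OPT+\eps/2$.

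Start at $p^1=0$ and run $J=\lceil8nR^2/\eps^2\rceil$ rounds. In round $l$, let $\sigma^l$ be the oracle's answer at $p^l$. Let $p_i^{l+1}$ be the projection onto $[0,R]^{n_i}$ of $p_i^l+\frac\eps4(\mu_i-\mathbf 1_{\sigma_i^l})$, where $\mathbf 1_j$ is the $j$-th coordinate vector. The gradients $\mu_i-\mathbf 1_{\sigma_i^l}$ have squared norm at most $2$. The regret bound for online gradient ascent~\cite{Zin}, applied to each block and averaged with weights $\lambda_i$, gives for every $p$
\[
\frac1J\sum_l\Lambda(\sigma^l,p)\le\frac1J\sum_l\Lambda(\sigma^l,p^l)+\frac{2nR^2}{\eps J}+\frac\eps4\le\OPT+\eps .
\]
Let $\sigma$ be a uniformly random term of $\sigma^1,\dots,\sigma^J$, and let $\hat\mu_i$ be the law of $\sigma_i$. Take $p_{ij}=R$ where $\mu_{ij}>\hat\mu_{ij}$, and $p_{ij}=0$ elsewhere. This yields
\[
\E\,C_\sigma+R\sum_i\lambda_i\TV(\mu_i,\hat\mu_i)\le\OPT+\eps .
\]
Output the law $\nu$ of $y_\sigma$. All squared distances between atoms and hubs are at most $R$. So a maximal coupling of $\mu_i$ and $\hat\mu_i$ gives
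\[
\cW^2(\mu_i,\nu)\le\E\|x_{i\sigma_i}-y_\sigma\|^2+R\,\TV(\mu_i,\hat\mu_i).
\]
Multiply by $\lambda_i$ and sum over $i$.\qed

\subsection{Proof of Lemma~\ref{lem:reach}}\label{app:reach}

Rescale so that $\tau=1$, and let $v$ be the rescaled volume bound $V/\tau^m$. We use three standard facts about manifolds of reach at least $1$.
\begin{itemize}
\item[(a)] For $x,x'\in\cM$, we have $\dist(x'-x,T_x\cM)\le\|x'-x\|^2/2$~\cite[Theorem 4.18]{Fed}.
\item[(b)] Unit-speed geodesics $\gamma$ satisfy $\|\gamma''\|\le1$~\cite[Proposition 6.1]{NSW}.
\item[(c)] A ball of radius $\rho\le1/4$ centered on $\cM$ meets $\cM$ in volume $\Omega_m(\rho^m)$~\cite[Lemma 5.3]{NSW}.
\end{itemize}
Put $\rho=\delta/2$ and take a maximal $\rho$-separated subset of $\cM$. By (c), it has $O_m(v\rho^{-m})$ points. Let $F$ be the linear span of these points and of the tangent spaces at them, so that $\dim F=O_m(v\delta^{-m})$. By (a), every point of $\cM$ is within $\rho^2/2$ of $F$. Hence every difference of two points of $\cM$ is within $\rho^2$ of $F$.

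Let $w$ be a unit tangent vector at any point of $\cM$, and let $\gamma$ be the geodesic with $\gamma'(0)=w$. By (b), $\|\gamma(\rho)-\gamma(0)-\rho w\|\le\rho^2/2$. It follows that $\dist(w,F)\le3\rho/2$.

Now let $u=(x'-x)/\|x'-x\|$ with $x,x'\in\cM$. If $\|x'-x\|\ge\rho$, then $\dist(u,F)\le\rho$. Otherwise, by (a), $u$ is within $\rho/2$ of its projection onto $T_x\cM$, which has norm at most $1$. In that case $\dist(u,F)\le\rho/2+3\rho/2=\delta$.\qed

\end{document}
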